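# Learning Shuffle Ideals from Sources with Memory at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A string belongs to the shuffle ideal of $u$ when $u$ can be obtained from it by deleting symbols. Angluin, Aspnes, Eisenstat and Kontorovich showed that these languages are hard to learn in general, but that $O(n^3/\varepsilon^2)$ uniformly random examples of length $n$ suffice for efficient proper learning. Chen extended efficient learnability to i.i.d. and first-order Markov distributions. We improve both the class of distributions and the rate. For every positive source with summable variations, a class that includes positive Markov chains of any order and positive hidden Markov models, we learn shuffle ideals properly from $O(n\log n/(\varepsilon\log(1/\varepsilon)))$ examples. The source is unknown to the algorithm, and the running time is linear in the total length of the sample. In the negative direction, we show that this number of examples is optimal to within a factor of $O(\log n)$, even for computationally unbounded learners under the uniform distribution. The algorithm has a statistical query version, and it also applies to product distributions that drift.

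**Keywords:** PAC learning, statistical queries, shuffle ideals, subsequences, hidden Markov models, sample complexity

## 1. Introduction

Finite automata can be learned from few examples, but apparently not in little time. Finding an approximately smallest consistent automaton is NP-hard (Pitt and Warmuth, 1993), and efficient prediction with any representation would break standard cryptosystems (Kearns and Valiant, 1994). Efficient algorithms must therefore exploit structure in the language or in the distribution of examples.

The shuffle ideals are a natural test case. They are defined by the presence of a single subsequence, and they generate the piecewise-testable languages of Simon (1975). DiCicco and Reichman (2023) determined their VC-dimension up to a constant factor, Mousawi et al. (2026) studied their learnability from queries, and Lohrey (2026) showed that the subsequence relation is hard for $\mathrm{NC}^1$ over two letters.

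The study of their PAC learnability was begun by Angluin et al. (2013). Alongside hardness results for arbitrary distributions, they gave an efficient proper learner for the uniform distribution on strings of length $n$. For a fixed alphabet and confidence, their sample bound is $O(n^3/\varepsilon^2)$. They left nonuniform distributions open. The closest subsequent work that we know is that of Chen (2014), who gave statistical query algorithms for i.i.d. symbols, for first-order Markov chains and for a constrained family of product distributions. Chen also allowed a set of symbols at each position of the target.

These algorithms recover the target from left to right, by observing how the label depends on the symbol that follows the part already matched. Memory in the source interferes with this observation. A symbol may raise the chance of a positive label because it is the next symbol of the target, or because it makes the rest of the string more favorable. The two effects can be of the same order, and both vanish as $n$ grows. A mixing estimate with a small constant additive error cannot tell them apart.

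In this paper we separate the two effects for all positive sources with summable variations, a condition that goes back to Doeblin and Fortet (1937). Such a source may have hidden states and unbounded memory. Our key observation is that shifting a string by one position rarely changes its label. This lets us bound the effect of memory by a multiple of the very signal we are trying to measure. Holding a constant number of further symbols fixed then makes the multiple small.

We take from Angluin et al. (2013) the left-to-right strategy and the treatment of nearly constant targets. The coupling in Lemma 4 is the one used by Bressaud et al. (1999). The two halves of Lemma 6 are martingale analogues of the level-1 inequality (see O'Donnell, 2014) and of the isoperimetric inequality of Talagrand (1993).

In Section 3 we prove the main result, Theorem 10: under any such source, shuffle ideals are properly learnable in linear time from $O(n\log n/(\varepsilon\log(1/\varepsilon)))$ examples. The target is in fact identified exactly unless one label is rare. In Section 4 we show that $\Omega(n/(\varepsilon\log(1/\varepsilon)))$ examples are necessary. In Section 5 we extend the algorithm to product distributions whose marginals change with position.

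## 2. Preliminaries

The alphabet $\Sigma$ is fixed and has $s\ge2$ symbols, and $\lambda$ is the empty sequence. A *pattern* is a sequence $u=u_1\dots u_L$ of nonempty proper subsets of $\Sigma$. We write $u\sqsubseteq x$, and say that $x$ *contains* $u$, if there are positions $i_1<\dots<i_L$ with $x_{i_j}\in u_j$ for all $j$. The shuffle ideal of $u$ is $\text{Ш}(u)=\{x:u\sqsubseteq x\}$. Strings are the patterns made of singletons, and they give the principal shuffle ideals of Angluin et al. (2013).

Let $T_u(x)$ be the length of the shortest prefix of $x$ containing $u$, or $\infty$ if there is none. We write $w_{>i}$ for the pattern $w$ without its first $i$ sets, and $w'$ for $w_{>1}$. The *progress* of $w$ in $y$ is the length of the longest prefix of $w$ contained in $y$. Greedy matching gives the following fact, which we use without comment.

**Lemma 1** *If $w$ has progress $i$ in $y$, then $w\sqsubseteq yz$ if and only if $w_{>i}\sqsubseteq z$.*

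A *source* specifies a distribution $\mu(\cdot\mid h)$ of the next symbol after each history $h\in\Sigma^*$. Fix $\gamma>0$ and a summable sequence $\beta_0,\beta_1,\dots$ of nonnegative numbers. We call the source *regular* if
$$\mu(a\mid h)\ge\gamma\qquad\text{and}\qquad \mu(a\mid hc)\le(1+\beta_{|c|})\,\mu(a\mid \tilde hc)$$
for all $a\in\Sigma$ and all $h,\tilde h,c\in\Sigma^*$. The histories $h$ and $\tilde h$ may have different lengths. Our algorithms, and all constants denoted by $C$ or hidden in $O(\cdot)$, depend only on $s$, $\gamma$ and $(\beta_j)$. The value of $C$ may change from line to line.

A Markov chain of any finite order with positive initial and transition probabilities is regular for suitable parameters, with $\beta_j=0$ from the order onward. The next lemma is a standard form of filter stability.

**Lemma 2** *A finite hidden Markov model with any initial distribution is regular for suitable parameters in either of the following cases:*

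1. *Its transition matrix is primitive and all emission probabilities are positive.*
2. *Its transition matrix is positive and every symbol can be emitted by some state.*

**Proof** Let $A_a(i,j)$ be the probability of moving from state $i$ to state $j$ and emitting $a$ there. For a string $c$, let $A_c$ be the corresponding matrix product. In either case there is a $k$ such that each $A_y$ with $|y|=k$ is nonzero and has only zero columns and positive columns. Hence the vectors $A_a\mathbf 1$ are positive. Let $\gamma$ be their least entry, and let $\sigma>0$ be the least ratio of two entries in a positive column of such an $A_y$.

Fix $a$ and put $\rho_c(i)=(A_cA_a\mathbf1)_i/(A_c\mathbf1)_i\in[\gamma,1]$. Then $\mu(a\mid hc)$ is a weighted average of the values of $\rho_c$. For $|y|=k$, the number $\rho_{yc}(i)$ is the average of $\rho_c$ with weights $w_{ij}$ proportional to $A_y(i,j)(A_c\mathbf1)_j$. We have $w_{ij}\ge\sigma^2w_{\ell j}$ for all $i,\ell,j$, so prepending $y$ multiplies the diameter of the range of $\rho_c$ by at most $1-\sigma^2$. We may therefore take $\beta_j=\gamma^{-1}(1-\sigma^2)^{\lfloor j/k\rfloor}$. ■

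For a regular source, put
$$B=\prod_{j\ge0}(1+\beta_j),\qquad \Phi(r)=\sum_{j\ge r}\beta_j,\qquad \kappa=\gamma/B.$$
Let $P_h$ be the law of the infinite continuation $Z=Z_1Z_2\dots$ of $h$. Multiplying conditional probabilities gives
$$P_h[A]\le B\,P_{\tilde h}[A]\tag{1}$$
for every event $A$ that depends on finitely many symbols.

The analysis uses a stationary reference measure $\pi$. Take it to be any weak limit point, as $J\to\infty$, of the average over $j<J$ of the laws of $Z_{j+1}Z_{j+2}\dots$ under $P_\lambda$. For events $A$ as above, $\pi[A]$ lies between $\inf_hP_h[A]$ and $\sup_hP_h[A]$. Thus (1) holds with $\pi$ on either side. Moreover, for nonempty $S\subseteq\Sigma$,
$$\kappa\,\pi[A]\le\pi[Z_1\in S,\ Z_2Z_3\ldots\in A]\le\pi[A].\tag{2}$$
The lower bound holds because every $P_h$ gives the middle event probability at least $\gamma\pi[A]/B$. The upper bound is stationarity.

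An *example* is a string $x=Z_1\dots Z_n$ drawn from $P=P_\lambda$, labeled according to whether it contains the target $u$. A PAC learner receives independent examples and must, with probability at least $1-\delta$, return a hypothesis of error at most $\varepsilon$. We assume $\varepsilon,\delta\le1/2$. A *proper* learner returns a pattern, or a string if the target is promised to be a string. The two constant functions on $\Sigma^n$ are represented by $\lambda$ and by any string of length $n+1$. In the statistical query (SQ) model of Kearns (1998), the learner instead obtains probabilities of events concerning a labeled example, up to an additive tolerance $\tau$.

## 3. Learning Under Sources with Summable Variations

In this section the source is regular. We first bound the effect of its memory, then construct a test for the next set of the target, and finally determine how much data the test needs.

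### 3.1 Bounding the Effect of Memory

For a pattern $w$ and $m\ge0$, define
$$F_h(w,m)=P_h[T_w\le m],\qquad d(w,m)=\pi[T_w=m],$$
and, if $w\ne\lambda$,
$$g(w,m)=\pi[T_{w'}\le m<T_w].$$
Thus $d$ measures the value of one more symbol of text, and $g$ the value of one more matched set. Stationarity makes the two comparable.

**Lemma 3** *For $w\neq\lambda$ and $m\ge0$,*
$$\kappa\, g(w,m)\le d(w,m+1)\le g(w,m),\qquad \max\{d(w,m),d(w',m)\}\le g(w,m)/\kappa.$$

**Proof** By stationarity,
$$\begin{aligned}d(w,m+1)&=\pi[w\sqsubseteq Z_1\dots Z_{m+1}]-\pi[w\sqsubseteq Z_2\dots Z_{m+1}]\\&=\pi[Z_1\in w_1,\ w'\sqsubseteq Z_2\dots Z_{m+1},\ w\not\sqsubseteq Z_2\dots Z_{m+1}],\end{aligned}$$
so the first claim follows from (2). Next, we obtain $T_w=m+1$ by prepending a symbol outside $w_1$ to a sequence with $T_w=m$, or a symbol of $w_1$ to a sequence with $T_{w'}=m$. By (2), $d(w,m+1)$ is at least $\kappa\, d(w,m)$ and at least $\kappa\, d(w',m)$. This gives the second claim. ■

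The point of the next lemma is that its bounds are relative to the probability of finishing exactly at the deadline, however small that probability is.

**Lemma 4** *There is a constant $K$ such that the following hold for all strings $h,\tilde h,c$ and patterns $w$.*

*(a) If $w\ne\lambda$ and $m\ge1$, any two of the numbers $P_h[T_w\le m\mid Z_1=a]$, $a\in\Sigma$, differ by at most $K\,P_{\tilde h}[T_w=m]$.*

*(b) For $m\ge0$, $\ |F_{hc}(w,m)-F_{\tilde hc}(w,m)|\le BK\,\Phi(|c|)\,d(w,m)$.*

**Proof** Choose positive integers $r_0$ and $J$ with
$$\Phi(r_0)+\Phi(0)\,r_0B/J\le\kappa^2/(4B^2),$$
and set $K_0=4JB+2B$ and $K=(2K_0/\kappa+B)B/\kappa$. By induction on $m$ we prove (a), (b) and
$$|F_h(w,m)-F_{\tilde h}(w,m)|\le K_0\,d(w,m).\tag{3}$$
If $m=0$ or $w=\lambda$, the differences in (b) and (3) vanish. Assume then that $m\ge1$ and $w\ne\lambda$.

Each number in (a) is $F_{ha}(w,m-1)$ or $F_{ha}(w',m-1)$. By (3) for $m-1$ and Lemma 3, it is within $(K_0/\kappa)g(w,m-1)$ of $F_\lambda(w,m-1)$ or $F_\lambda(w',m-1)$, respectively. By (1), these two reference values differ by at most $Bg(w,m-1)$. Since
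$$g(w,m-1)\le d(w,m)/\kappa\le(B/\kappa)P_{\tilde h}[T_w=m],$$
we obtain (a).

For (b), let $H(z)=P_{\tilde hc}[T_w\le m\mid Z\text{ begins with }z]$. If $|z|=j<m$, then
$$\sum_a\mu(a\mid hcz)H(za)-H(z)=\sum_a\bigl(\mu(a\mid hcz)-\mu(a\mid\tilde hcz)\bigr)H(za).$$
This is zero if $w\sqsubseteq z$. Otherwise apply (a) to the unmatched part of $w$ with deadline $m-j$. The two next-symbol distributions have total variation distance at most $\beta_{|c|+j}$, so the expression has absolute value at most
$$\beta_{|c|+j}\,K\,P_{hc}[T_w=m\mid Z\text{ begins with }z].$$
Now average over $z$ under $P_{hc}$ and sum over $j<m$. The left side telescopes to $F_{hc}(w,m)-F_{\tilde hc}(w,m)$, and the bounds sum to at most $\Phi(|c|)KP_{hc}[T_w=m]$. By (1), this proves (b).

It remains to recover (3) with the same constant $K_0$, and here we shift the text. The events $w\sqsubseteq Z_1\dots Z_m$ and $w\sqsubseteq Z_2\dots Z_{m+1}$ both contain the event $w\sqsubseteq Z_2\dots Z_m$. Each exceeds it in $\pi$-probability by exactly $d(w,m)$, so their $P_h$-probabilities differ by at most $Bd(w,m)$. This holds for every history, and iterating gives
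$$|F_h(w,m)-\mathbf E_hF_{hZ_1\dots Z_j}(w,m)|\le jB\,d(w,m).\tag{4}$$

Generate $Z\sim P_h$ and $\tilde Z\sim P_{\tilde h}$ together, coupling each pair of symbols maximally. Let $R_j$ be the number of consecutive agreements ending at position $j$, with $R_0=0$. Given the past, the next pair agrees with probability at least $1/(1+\beta_{R_j})$. Hence, whenever $R_j=0$, there is no later disagreement with conditional probability at least $1/B$. The expected number of indices with $R_j=0$ is therefore at most $B$, and the expected number with $R_j<r_0$ is at most $r_0B$.

It follows that some fixed $j\in\{1,\dots,J\}$ has $\Pr[R_j<r_0]\le r_0B/J$, and so $\mathbf E\,\Phi(R_j)\le\kappa^2/(4B^2)$. Apply (4) to both $h$ and $\tilde h$, and apply (b) to the two extended histories, which share their last $R_j$ symbols. The left side of (3) is at most
$$\Bigl(2JB+BK\frac{\kappa^2}{4B^2}\Bigr)d(w,m)=\Bigl(2JB+\frac{K_0}2+\frac{B\kappa}4\Bigr)d(w,m)\le K_0\,d(w,m).$$
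This completes the induction. ■

### 3.2 Testing the Next Symbol in a Fixed Context

Fix a constant $r\ge0$ such that
$$BK\Phi(r)/\kappa\le1/(32B).\tag{5}$$
For the target $u$, the length $n$ and any string $h$, write
$$f(h)=P[T_u\le n\mid Z\text{ begins with }h],\qquad D(h)=P[T_u=n\mid Z\text{ begins with }h].$$
If $|h|<n$ and $u\not\sqsubseteq h$, the *state* of $h$ is the pair $(v,k)$, where $v$ is the unmatched suffix of $u$ and $k=n-|h|$.

We will compare continuations $ac$ and $bc$ that share a *context* $c\in\Sigma^r$. The context suppresses the source's memory of the first symbol. It might also erase the advantage of a correct first symbol, so we must show that some context preserves this advantage.

**Lemma 5** *For each nonempty suffix $v$ of $u$ there are a nonempty index set $I$ with $|I|\le r+1$, nonnegative numbers $g_i(k)$, $\Lambda(c,k)$ and $\Delta(c,k)$, indices $i(y)\in I$ for $y\in\Sigma^{r+1}$, and contexts $c_i$ for $i\in I$, with the following properties. Here $h$ is any history in state $(v,k)$, $a\in\Sigma$ and $c\in\Sigma^r$.*

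*(i) $|f(hac)-\Lambda(c,k)-\mathbb 1_{\{a\in v_1\}}\Delta(c,k)|\le g_{i(ac)}(k)/(32B)$.*

*(ii) $\Delta(c_i,k)\ge g_i(k)/B$ for all $i\in I$.*

*(iii) $D(h)\le B\max_ig_i(k)$.*

*(iv) For any choice of at most one history $h_k$ in each state $(v,k)$, we have $\sum_kD(h_k)\le B$.*

*(v) $|f(ha)-f(h)|\le K\,D(h)$.*

*The indices $i(y)$ and the contexts $c_i$ do not depend on $k$.*

**Proof** Let $i^*=\min\{r,|v|-1\}$ and $I=\{0,\dots,i^*\}$. Let $\rho(y)$ be the progress of $v$ in $y$, and let $i(y)=\min\{\rho(y),i^*\}$. For fixed $c$, the progress $\rho(ac)$ takes one value $\rho^-$ for all $a\notin v_1$ and one value $\rho^+\ge\rho^-$ for all $a\in v_1$.

For $i\in I$, choose symbols $a_j\in v_j$ and $b\notin v_{i+1}$, and put
$$c_i=a_2\dots a_{i+1}\,b^{\,r-i}.$$
For this context,
$$\rho^-\le i<\rho^+.\tag{6}$$
Indeed, if $a\in v_1$, the first $i+1$ symbols of $ac_i$ match $v_1\dots v_{i+1}$. If $a\notin v_1$, an embedding of $v_1\dots v_{i+1}$ would lie within $c_i$ and would have to match $v_{i+1}$ to a copy of $b$.

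Suppose first that $k\ge r+1$, and let $m=k-r-1$. Define
$$g_i(k)=g(v_{>i},m),\quad \Lambda(c,k)=F_c(v_{>\rho^-},m),\quad \Delta(c,k)=F_c(v_{>\rho^+},m)-\Lambda(c,k).$$
We have $f(hac)=F_{hac}(v_{>\rho(ac)},m)$. By Lemma 4(b), the error in (i) is at most $BK\Phi(r)\,d(v_{>\rho(ac)},m)$. Since $\rho(ac)$ is $i(ac)$ or $i(ac)+1$, Lemma 3 bounds the last factor by $g_{i(ac)}(k)/\kappa$. Now (5) gives (i). By (6) and (1),
$$\Delta(c_i,k)\ge F_{c_i}(v_{>i+1},m)-F_{c_i}(v_{>i},m)\ge g_i(k)/B,$$
which is (ii). For (iii), condition on the next $r$ symbols $z$. If $v\sqsubseteq z$, then $D(hz)=0$. Otherwise $i=\rho(z)$ lies in $I$, and $D(hz)\le Bd(v_{>i},m+1)\le Bg_i(k)$.

Suppose next that $k\le r$. Then $f(hac)$ is the indicator that the first $k$ symbols of $ac$ contain $v$. Define $\Lambda$ and $\Delta$ so that (i) holds with no error. Let $g_i(k)=1$ if $i+1=|v|\le k$, and $g_i(k)=0$ otherwise. When $g_i(k)=1$, the argument for (6) gives $\Delta(c_i,k)=1$, proving (ii). Property (iii) holds because $D(h)=0$ unless $|v|\le k$.

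Finally, (iv) follows from $D(h_k)\le Bd(v,k)$, and (v) follows from Lemma 4(a). ■

The rest of Section 3 uses only Lemma 5 and the bound $\mu(a\mid h)\ge\gamma$.

### 3.3 The Size of the Signal

Let $E$ be the event that an example has the less likely label, let $p=P[E]\le1/2$, and let $D=P[T_u=n]$.

**Lemma 6** *If $p>0$, then*
$$\frac1C\,p\sqrt{\frac{\ln(1/p)}n}\ \le\ D\ \le\ C\,p\sqrt{\frac{\ln(1/p)}n}.$$
*In particular $D\le Cp$, since $p\ge\gamma^n$.*

**Proof** Let $f_t$, $D_t$ and $p_t$ be the conditional probabilities of $\{T_u\le n\}$, $\{T_u=n\}$ and $E$, given $Z_1\dots Z_t$. All three are martingales. We first prove that, for $t<n$,
$$D_t\le C\,p_t\sqrt{\frac{\ln(1/p_t)}{n-t}},\tag{7}$$
where the right side is zero if $p_t=0$.

For a history $h$ in state $(v,k)$, choose $i$ maximizing $g_i(k)$, and choose $a\in v_1$ and $b\notin v_1$. By Lemma 5(i)–(iii),
$$f(hac_i)-f(hbc_i)\ge g_i(k)/(2B)\ge D(h)/(2B^2).$$
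Each of these continuations has probability at least $\gamma^{r+1}$. Hence, for all $j<n$,
$$\mathbf E\bigl[\,|f_{j+r+1}-f_j|\ \big|\ Z_1\dots Z_j\bigr]\ge\gamma^{r+1}D_j/(2B^2).\tag{8}$$
If $u$ is already matched at time $j$, then $D_j=0$ and (8) is trivial.

Condition on $Z_1\dots Z_t$, and consider the $J=\lceil(n-t)/(r+1)\rceil$ times $j=t,t+r+1,\dots$ below $n$. For each such $j$, let $\xi_j$ be the sign of $f_{j+r+1}-f_j$ minus the conditional mean of that sign given $Z_1\dots Z_j$. Let $W=\sum_j\xi_j$. The martingale property gives $\mathbf E[f_n\xi_j]=\mathbf E|f_{j+r+1}-f_j|$. Since $\mathbf EW=0$, (8) implies
$$|\mathbf E[W\mathbb 1_E]|=\mathbf E[Wf_n]\ge JD_t/C.$$
Each $\xi_j$ has conditional range of length at most 2, so Hoeffding's lemma gives $\mathbf Ee^{\theta W}\le e^{\theta^2J/2}$ for all real $\theta$. If $p_t>0$, Jensen's inequality then gives $\theta\,\mathbf E[W\mid E]\le\theta^2J/2+\ln(1/p_t)$. Optimizing $\theta$ yields
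$$|\mathbf E[W\mathbb 1_E]|\le p_t\sqrt{2J\ln(1/p_t)}.$$
This proves (7), and the case $t=0$ is the upper bound of the lemma.

For the lower bound, we telescope $p_t\ln p_t$. The inequality $\ln x\le x-1$ bounds its conditional expected increment by the conditional variance of $p_{t+1}$ divided by $p_t$. As $p_n\in\{0,1\}$, Lemma 5(v) gives
$$p\ln(1/p)\le\sum_{t<n}\mathbf E\frac{(p_{t+1}-p_t)^2}{p_t}\le K^2\sum_{t<n}\mathbf E\frac{D_t^2}{p_t},$$
where terms with $p_t=0$ are zero. Let $0<\omega\le1/2$ and $k=n-t$. By (7) and the inequality $x\ln(1/x)\le\sqrt x$,
$$\frac{D_t^2}{p_t}\le\begin{cases}C\,D_t\sqrt{\ln(n/(\omega k))/k},&p_t\ge\omega k/n,\\[2pt] C\sqrt{\omega/(kn)},&p_t<\omega k/n.\end{cases}$$
We have $\mathbf ED_t=D$ and $\sum_{k\le n}k^{-1/2}\bigl(1+\sqrt{\ln(n/k)}\bigr)=O(\sqrt n)$. So for some constant $C_1\ge1$,
$$p\ln(1/p)\le C_1D\sqrt{n\ln(1/\omega)}+C_1\sqrt\omega.$$
Take $\omega=(p/(4C_1))^2$. The last term is then at most half of the left side, and $\ln(1/\omega)\le C\ln(1/p)$. The lower bound follows. ■

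### 3.4 SQ Learning

Suppose that a proper prefix $q$ of the target has been recovered, so that $u=qv$ with $v\ne\lambda$. An example $x$ with $T_q(x)<n$ has *residual length* $k=n-T_q(x)$. Its *window* consists of the $\min\{k,r+1\}$ symbols after position $T_q(x)$. For $y\in\Sigma^{r+1}$, the example is in *cell* $(k,y)$ if its residual length is $k$ and its window is a prefix of $y$.

Let $\alpha_k$ be the probability of residual length $k$. Let $e_k$ be the conditional probability of $T_u=n$ given residual length $k$, and let $\bar f(k,y)$ be the conditional probability of a positive label given cell $(k,y)$. Both are taken to be zero if $\alpha_k=0$. Otherwise they are weighted averages of $D(h)$ and of $f(hy)$, respectively, over histories $h$ in state $(v,k)$. Since $T_u=n$ implies $T_q<n$, and by Lemma 5(iv),
$$P[\text{cell }(k,y)]\ge\gamma^{r+1}\alpha_k,\qquad\sum_k\alpha_ke_k=D,\qquad\sum_ke_k\le B.\tag{9}$$

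The window may be correlated with the residual length. We therefore give each residual length a weight $N_k$ that is the same for all $y$, and form estimates $S(y)$ of $\sum_kN_k\bar f(k,y)$. The *selection rule* computes
$$\operatorname{score}(a)=\max_{b\in\Sigma,\ c\in\Sigma^r}\bigl(S(ac)-S(bc)\bigr)$$
and returns the set of symbols whose score is more than half of the largest score.

**Lemma 7** *Let $N_k\ge0$ be weights with $G=\sum_kN_ke_k>0$. Suppose that, for all $y\in\Sigma^{r+1}$,*
$$\Bigl|S(y)-\sum_kN_k\bar f(k,y)\Bigr|\le\frac G{32(r+1)B^2}.$$
*Then the selection rule returns $v_1$.*

**Proof** Put $\Lambda(c)=\sum_kN_k\Lambda(c,k)$, $\Delta(c)=\sum_kN_k\Delta(c,k)$ and $\Delta^*=\max_c\Delta(c)$. Lemma 5(ii) gives $\sum_kN_kg_i(k)\le B\Delta^*$ for every $i$. Part (iii) then gives $G\le(r+1)B^2\Delta^*$. By part (i) and the hypothesis,
$$|S(ac)-\Lambda(c)-\mathbb 1_{\{a\in v_1\}}\Delta(c)|\le\Delta^*/32+\Delta^*/32.$$
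Thus the symbols in $v_1$ have scores in $[7\Delta^*/8,\,9\Delta^*/8]$, and all other symbols have scores at most $\Delta^*/8$. As $\Delta^*>0$, the rule returns $v_1$. ■

The length of $u$ need not be known. No negative example contains $u$, whereas
$$P[x\text{ is negative and contains every proper prefix of }u]\ge\gamma D.\tag{10}$$
To see (10), note that with probability at least $D$ the progress of $u$ in the first $n-1$ symbols is $|u|-1$. The last symbol then misses the last set of $u$ with probability at least $\gamma$.

**Theorem 8** *Under every regular source, shuffle ideals are efficiently properly learnable to error $\varepsilon$ with $O(n^2)$ statistical queries of tolerance $\tau=\varepsilon/(Cn^{3/2})$.*

**Proof** Estimate the probability of each label to within $\varepsilon/4$. If an estimate is at most $\varepsilon/2$, return the opposite constant hypothesis. Otherwise $p>\varepsilon/4$, and Lemma 6 gives $D=\Omega(\varepsilon/\sqrt n)$.

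Start with $q=\lambda$. Ask for the probability of a negative example containing $q$, and return $q$ if the answer is at most $\tau$. By (10), for large enough $C$ this happens at $q=u$ and at no proper prefix of $u$.

To extend $q$, obtain estimates $\hat P(k,y)$ of the probability of each cell, replacing negative answers by zero. Also obtain estimates $\hat Q(k,y)$ of the probability of being positive and in the cell. Set
$$N_k=\min_y\hat P(k,y),\qquad S(y)=\sum_{k:\,N_k>0}N_k\,\frac{\hat Q(k,y)}{\hat P(k,y)}.$$
Since $N_k\le\hat P(k,y)$ and $|\hat Q-\hat P\bar f|\le2\tau$, the error in $S(y)$ is at most $2n\tau$. By (9), $G\ge\gamma^{r+1}D-B\tau$. For large enough $C$, Lemma 7 applies, and we append the selected set to $q$. There are at most $n$ extensions, each using $O(n)$ queries. ■

By the simulation of Kearns (1998), it follows that shuffle ideals remain efficiently learnable under regular sources when each label is flipped independently with a fixed probability below $1/2$.

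### 3.5 PAC Learning in Linear Time

Simulating the queries one at a time would waste examples, so we work directly with a single sample of size $N$. Start with $q=\lambda$. While some negative example contains $q$, do the following.

1. For each $k$, let $N_k$ be the minimum over $y$ of the number of examples in cell $(k,y)$.
2. For each $y$, take the first $N_k$ examples in cell $(k,y)$ for every $k$. Let $S(y)$ be the total number of positive examples taken.
3. Append to $q$ the set given by the selection rule.

When the loop ends, return $q$. If a selected set is not allowed in the hypothesis class, stop and return $\lambda$.

**Theorem 9** *If $p>0$ and $N\ge Cn\ln(n/\delta)/(p\ln(1/p))$, then with probability at least $1-\delta$ this algorithm returns exactly $u$. It runs in time $O(Nn)$.*

**Proof** Let $t=C_2\ln(n/\delta)$ for a large constant $C_2$. By Lemma 6, the choice of $C$ makes $ND^2/p$ an arbitrarily large constant multiple of $t$. Since $D=O(p)$, the same holds for $ND$ and $Np$.

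Fix a proper prefix $q$ of $u$. The *record* of an example is its residual length and window, or a blank if $T_q(x)\ge n$. We first show that the records have two properties with high probability.

Call $k$ *heavy* if $N\gamma^{r+1}\alpha_k\ge8t$. By (9) and the Chernoff bound, except with probability $ns^{r+1}e^{-t}$, every heavy $k$ has $N_k\ge N\gamma^{r+1}\alpha_k/2$. Again by (9), the other values of $k$ contribute at most $8tB/(N\gamma^{r+1})\le D/2$ to $\sum_k\alpha_ke_k$. Therefore
$$G\ge N\gamma^{r+1}D/4.\tag{11}$$

Next, the conditional variance of a label given its record is at most the conditional probability of $E$. These $N$ conditional probabilities are independent random variables in $[0,1]$ with mean $p$. Except with probability $e^{-Np/3}\le e^{-t}$, their sum is at most $2Np$.

Now condition on records with both properties. This fixes the weights $N_k$ and the examples taken in step 2, while the labels remain independent. Each $S(y)$ is a sum of independent indicators with mean $\sum_kN_k\bar f(k,y)$ and variance at most $2Np$. Let
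$$\theta=\frac{N\gamma^{r+1}D}{128(r+1)B^2}.$$
By Bernstein's inequality and $D=O(p)$, the probability that $S(y)$ deviates from its mean by more than $\theta$ is at most
$$2\exp\Bigl(-\frac{\theta^2}{4Np+2\theta/3}\Bigr)=2\exp\bigl(-\Omega(ND^2/p)\bigr)\le2e^{-t}.$$
If no such deviation occurs, (11) and Lemma 7 show that $q$ is extended correctly.

Since $p>0$, the target has at most $n$ proper prefixes. They are fixed before the sample is drawn, so a union bound over them justifies reusing the sample. By (10), except with probability $e^{-\gamma DN}\le e^{-t}$, some negative example contains all of them. The algorithm then stops precisely at $u$. The total failure probability is $O(n^2e^{-t})$, which is at most $\delta$ for large $C_2$.

There are at most $n+1$ rounds. The positions $T_q(x)$ only move to the right, so maintaining them costs $O(Nn)$ in all. The remaining work is $O(N+n)$ per round, and $N=\Omega(n)$. ■

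Our main result follows.

**Theorem 10** *Under every regular source, shuffle ideals are properly PAC learnable from*
$$N=O\!\left(\frac{n\log(n/\delta)}{\varepsilon\log(1/\varepsilon)}+\frac{\log(1/\delta)}\varepsilon\right)$$
*examples in time $O(Nn)$. The learner knows neither the source nor the length of the target.*

**Proof** If some label has sample frequency at most $\varepsilon/2$, return the opposite constant hypothesis. Otherwise run the algorithm of Theorem 9.

By the Chernoff bound, except with probability $\delta/2$, each label of probability above $\varepsilon$ has frequency above $\varepsilon/2$, and each label of probability below $\varepsilon/4$ has frequency at most $\varepsilon/2$. In that event any constant hypothesis returned has error at most $\varepsilon$, and one is returned if $p<\varepsilon/4$. If $p\ge\varepsilon/4$, then $p\ln(1/p)=\Omega(\varepsilon\ln(1/\varepsilon))$, and Theorem 9 applies with confidence parameter $\delta/2$. ■

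## 4. The Sample Size Is Optimal up to a Factor of $O(\log n)$

Lower bounds from the VC-dimension use a specially chosen distribution, so they do not apply here. We give a packing argument for the simplest regular source.

**Theorem 11** *There are constants $\varepsilon_0,\eta>0$ such that the following holds for $2^{-\eta n}\le\varepsilon\le\varepsilon_0$. Any algorithm that learns principal shuffle ideals under the uniform distribution on $\{0,1\}^n$, with error $\varepsilon$ and $\delta=1/4$, needs $\Omega(n/(\varepsilon\log(1/\varepsilon)))$ examples. This holds regardless of its running time and hypothesis class.*

We first show that two strings with no long common subsequence seldom occur together.

**Lemma 12** *Let $n/2<L\le n$, $z=2L-n$ and $\ell=\lceil L/50\rceil$. If $u,w\in\{0,1\}^L$ have no common subsequence of length $L-\ell$, then a uniform $x\in\{0,1\}^n$ contains both with probability at most $\exp(-1.01z^2/(2n))$.*

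**Proof** Extend both strings by infinitely many zeros, and match them greedily against $x$. Call a step *joint* if both strings are waiting for the same symbol. In a joint step their total progress increases by 0 or 2 with equal probability. In any other step it increases by exactly 1. The final total progress is therefore $n+W$, where $W$ is a sum of fair signs, one for each of the $J$ joint steps. The exponential supermartingale gives $\mathbf E\exp(\theta W-\theta^2J/2)\le1$.

Suppose that $x$ contains both strings. Then $W\ge z$. Up to the first time that either string reaches progress $L$, the simultaneous advances spell a common subsequence of $u$ and $w$, so there are fewer than $L-\ell$ of them. Hence at least $\ell\ge n/100$ steps are not joint, and $J\le0.99n$. Markov's inequality with $\theta=z/(0.99n)$ bounds the probability by $\exp(-z^2/(1.98n))$. ■

We now prove Theorem 11.

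**Proof** As Angluin et al. (2013) observed, every string of length $L$ is contained in $x$ with probability $P_L=\Pr[\mathrm{Binom}(n,1/2)\ge L]$. Let $L$ be the largest integer with $P_L\ge4\varepsilon$, and let $z=2L-n$.

By taking $\varepsilon_0$ and $\eta$ small, we make $n$ and $z/\sqrt n$ as large as we wish and $z/n$ as small as we wish. These three claims follow, respectively, from $2^{-\eta n}\le\varepsilon_0$, from $P_{L+1}<4\varepsilon_0$ and the central limit theorem, and from $P_L\ge2^{-\eta n}$ and Hoeffding's inequality. In particular $\binom n{L+1}\ge\frac12\binom nL$, so $P_L\le3P_{L+1}<12\varepsilon$.

Stirling's formula, applied to the first $\lceil n/z\rceil$ terms of the binomial tail, gives $P_L\ge\exp(-(1+o(1))z^2/(2n))$ as $z/\sqrt n\to\infty$ and $z/n\to0$. We may therefore assume that the bound in Lemma 12 is at most $P_L/2$.

For large $L$, a string of length $L$ shares a subsequence of length $L-\ell$ with at most $\binom L\ell^22^\ell\le2^{L/2}$ strings of that length. Greedy selection gives a set $U$ of at least $2^{L/2}\ge2^{n/4}$ strings, any two of which satisfy the hypothesis of Lemma 12. Any two of their shuffle ideals disagree with probability at least $P_L\ge4\varepsilon$. A hypothesis of error at most $\varepsilon$ thus determines which member of $U$ is the target.

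Choose the target uniformly from $U$. The unlabeled strings are independent of it, and each label has entropy $O(\varepsilon\log(1/\varepsilon))$. The mutual information between the target and $N$ examples is therefore $O(N\varepsilon\log(1/\varepsilon))$. By Fano's inequality it must be at least $\frac34\log_2|U|-1\ge3n/16-1$ bits, which proves the theorem. ■

## 5. Learning Under Drifting Product Distributions

A regular source follows the same rule at every position. The algorithm also tolerates a rule that changes. Let the symbols of $x$ be independent, with $x_t$ drawn from $\mu_t$, where $\mu_t(a)\ge\gamma$ for all $t$ and $a$. Define the *drift* to be
$$\sum_{t=1}^{n-1}\max_a\Bigl|\ln\frac{\mu_{t+1}(a)}{\mu_t(a)}\Bigr|.$$
Stationarity is no longer available, and we replace it by a bijection.

**Lemma 13** *If the drift is at most $V$, the conclusions of Lemma 5 hold with $r=0$, $B=e^{2V}$ and $K=B/\gamma$.*

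**Proof** Fix $v=v_1\dots v_j$. Call a string *left-minimal* if it contains $v$ and none of its proper prefixes does. Define *right-minimal* strings in the same way using suffixes. By greedy matching, these are exactly the strings of the forms
$$z_1a_1\,z_2a_2\dots z_ja_j\qquad\text{and}\qquad a_1z_1\,a_2z_2\dots a_jz_j,$$
respectively, where $a_i\in v_i$ and $z_i$ has no symbol in $v_i$. Both factorizations are unique, so replacing each block $z_ia_i$ by $a_iz_i$ is a length-preserving bijection.

Within a block, the symbols of $z_i$ move one position to the right, and $a_i$ moves from the last position to the first. Each of these two changes alters the log-probability by at most the drift within the block. The bijection therefore changes probabilities by a factor of at most $B$ in either direction.

Let $\ell_k$ and $b_k$ be the probabilities that the last $k$ symbols of $x$ are left-minimal and right-minimal, respectively. We have shown that $b_k/B\le\ell_k\le Bb_k$. Also $\sum_kb_k\le1$, and $D(h)=\ell_k$ for $h$ in state $(v,k)$.

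Take $I=\{0\}$. Let $\Lambda(\lambda,k)$ be the probability that the last $k-1$ symbols contain $v$. Let $g_0(k)=\Delta(\lambda,k)$ be the probability that they contain $v'$ but not $v$. By independence, (i) holds with no error, and (ii) is immediate. Since $b_k=\mu_{n-k+1}(v_1)\,g_0(k)$, the bound $\ell_k\le Bb_k$ gives (iii) and (iv). Finally,
$$|f(ha)-f(h)|\le g_0(k)\le b_k/\gamma\le(B/\gamma)\,\ell_k,$$
which is (v). ■

**Theorem 14** *Given a bound $V$ on the drift, shuffle ideals are properly PAC learnable under these product distributions, with the sample size and running time of Theorem 10 multiplied by $e^{O(V)}$.*

**Proof** Sections 3.3–3.5 use only the conclusions of Lemma 5 and the lower bound $\gamma$. For fixed $s$, $\gamma$ and $r$, every constant in those sections is bounded by a polynomial in $B$ and $K$. Apply Lemma 13. ■

For example, if each $\mu_t(a)$ is monotone in $t$, the drift is at most $s\ln(1/\gamma)$ and the rate of Theorem 10 is unchanged. If the marginal changes arbitrarily at $O(\log n)$ unknown positions, learning still takes polynomial time.

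## 6. Discussion

Efficient proper learning of shuffle ideals needs neither independent symbols nor an observable Markov state. Positivity and summable variations suffice, and they allow a linear-time algorithm whose sample size is within $O(\log n)$ of what any learner needs on uniform binary strings.

Our constants depend on the alphabet and on the regularity parameters, and they grow exponentially with the context length $r$. The results therefore do not replace earlier bounds when the alphabet grows with $n$ or symbol probabilities tend to zero. We do not know whether the remaining factor of $\log n$ can be removed by an efficient algorithm. It would also be interesting to treat hidden Markov sources with forbidden strings, for which exact identification can be impossible, and ideals with several unrelated generators.

## References

Dana Angluin, James Aspnes, Sarah Eisenstat, and Aryeh Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, 14:1513–1531, 2013.

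Xavier Bressaud, Roberto Fernández, and Antonio Galves. Decay of correlations for non Hölderian dynamics. A coupling approach. *Electronic Journal of Probability*, 4, 1999.

Dongqu Chen. Learning shuffle ideals under restricted distributions. In *Advances in Neural Information Processing Systems 27*, pages 757–765, 2014.

Mason DiCicco and Daniel Reichman. The learning and communication complexity of subsequence containment. arXiv:2112.13399, 2023.

Wolfgang Doeblin and Robert Fortet. Sur des chaînes à liaisons complètes. *Bulletin de la Société Mathématique de France*, 65:132–148, 1937.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Michael Kearns and Leslie Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

Markus Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.

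S. Mahmoud Mousawi, Pierluigi San Pietro, and Sandra Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Leonard Pitt and Manfred K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142, 1993.

Imre Simon. Piecewise testable events. In *Proceedings of the 2nd GI Conference on Automata Theory and Formal Languages*, pages 214–222, 1975.

Michel Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3:295–314, 1993.
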